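# SIEVE is asymptotically optimal under independent Zipf requests with exponent above 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** SIEVE is a variant of CLOCK that keeps one bit per cached object and has no parameters. We prove that, under independent requests, the ratio between its steady-state miss probability and that of the optimal static cache (LFU) tends to one as the cache size $C$ grows. This holds for every Zipf exponent $\alpha>2/3$ when the ratio of catalogue size to cache size tends to a finite limit larger than one. For $\alpha>1$ the limit may also be infinite. Both cases follow from a general sufficient condition on the popularity law. The proof concerns the actual policy and does not use Che's approximation. It shows that one revolution of the hand lasts an explicit constant times $\log C$ mean inter-request times of the $C$-th most popular object. We do not obtain a rate of convergence.

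## I. Introduction and paper contributions

Under the Independent Reference Model (IRM), the best use of a cache of size $C$ is to store the $C$ most popular objects. Following Martina, Garetto and Leonardi [1], we call this policy LFU. Since popularities are unknown in practice, one would like to approach LFU with a simple rule that needs no tuning.

LRU does not achieve this, however large the cache. For Zipf's law with $\alpha>1$ on an infinite catalogue, its miss probability exceeds the optimum by the asymptotic factor $(1-1/\alpha)\Gamma(1-1/\alpha)^\alpha$ [2]. Two remedies are studied in [1]. The q-LRU policy admits a missed object with probability $q$, and k-LRU places $k-1$ caches of identifiers in front of the physical cache. Within Che's approximation, they tend to LFU as $q\to0$ and as $k\to\infty$. In both cases the designer has to push a parameter to its limit.

We show that an existing policy takes such a limit by itself. SIEVE [3] uses no counters, no randomization and no record of evicted objects, and a hit only sets a bit. It differs from CLOCK only in where a new object is inserted. For IRM traffic and the popularity laws of Sec. II, we prove that:

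i) the miss probability of SIEVE is asymptotic to that of LFU;

ii) the characteristic time of SIEVE, measured in mean inter-request times of the $C$-th object, is asymptotic to $\log C/(1+\mu)$, where $\mu$ is an explicit function of the popularity law.

Statement i) concerns a ratio, so it remains informative when both miss probabilities vanish. Statement ii) explains it: SIEVE resembles q-LRU with an insertion probability that is polynomially small in $C$.

To our knowledge, these are the first rigorous steady-state asymptotics for SIEVE with its actual, sequential hand.

## II. System assumptions

### A. Traffic model

Requests are i.i.d. over a finite catalogue of $M$ objects, with probabilities $p_1\ge\dots\ge p_M>0$. We embed them in continuous time, so that object $i$ is requested according to an independent Poisson process of rate $\lambda_i=p_i/p_C$. Define
$$\Lambda=\sum_{i>C}\lambda_i,\qquad \mu_C=\frac1\Lambda\sum_{i>C}\lambda_i^2 .$$
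Thus $\Lambda$ is the miss rate of LFU, and $\mu_C$ is the mean request rate of the object involved in an LFU miss. Whatever a cache contains, its instantaneous miss rate is at least $\Lambda$.

### B. Popularity law

We let $C\to\infty$. The catalogue and its popularity law may depend on $C$, subject to three assumptions.

* **(A1)** There are $b>1$ and a continuous, strictly decreasing $\varphi:(0,b]\to(0,\infty)$ such that $M\ge bC$ and $\lambda_{\lceil xC\rceil}\to\varphi(x)$ for every $x\in(0,b]$. Moreover, $\lambda_1$ grows at most polynomially in $C$.
* **(A2)** $\Lambda=O(C)$, and $\mu_C$ has a limit $\mu$.
* **(A3)** $\varphi(b)<\mu^2$.

These imply that $\varphi(1)=1$, that $\Lambda$ is of order $C$, and that $0<\mu<1$.

**Proposition 1.** *Let $p_i\propto i^{-\alpha}$ and $M/C\to B$. Then (A1)–(A3) hold if $1<B<\infty$ and $\alpha>2/3$, or if $B=\infty$ and $\alpha>1$.*

*Proof.* Here $\varphi(x)=x^{-\alpha}$, (A2) holds, and $\mu=\int_1^Bx^{-2\alpha}dx\big/\int_1^Bx^{-\alpha}dx>0$. If $B=\infty$, take $b$ large. Otherwise put $\ell=\frac12\log B$ and $f(y)=\sinh(y)/y$. Integration gives
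$$\mu=B^{-\alpha/2}\,\frac{f((1-2\alpha)\ell)}{f((1-\alpha)\ell)} .$$
Since $f$ increases with $|y|$, we have $\mu^2>B^{-\alpha}$ exactly when $|1-2\alpha|>|1-\alpha|$. For positive $\alpha$ this means $\alpha>2/3$. Take $b$ slightly below $B$. ∎

### C. The SIEVE policy

Cached objects form a list ordered by insertion time, and each carries a bit. A hand moves from older to newer objects. When it moves beyond the newest object, it *wraps* to the oldest. We assume that the cache is full.

* On a **hit**, the bit of the requested object is set to 1.
* On a **miss**, the hand passes over objects with bit 1, resetting their bits, until it finds an object with bit 0. That object is evicted and the hand moves one step. The requested object is then appended as the newest, with bit 0.

CLOCK would instead put the new object in the place of the evicted one.

## III. The characteristic time of SIEVE

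### A. Rounds

A *round* is the period between two wraps. If the wrap follows an eviction, the new round starts once the requested object has been appended. If it occurs during the search for a victim, the new round begins by completing that miss. Time within a round is measured from its start.

A cached object is *protected* if it is behind the hand or has bit 1. The other cached objects, in list order, form the *probation queue* $Q$, whose size is $u$. An object is *exposed* if it is in $Q$ or outside the cache, and $O$ is the set of exposed objects. The policy then reads as follows.

* While $u\ge2$, a miss evicts the front of $Q$ and appends the requested object to $Q$. The round continues.
* A request for an object in $Q$ *promotes* it to protected status. Protected objects stay protected for the rest of the round. Hence $u$ and $O$ change only through promotions, and can only shrink.
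* Once $u\le1$, the round ends within two misses. By then the hand has passed all protected objects, of which there are at least $C-1$. Those whose bit is 0 join the queue of the next round, and the others remain protected.

Let $L_j\ge0$ be the length of round $j$, and let $d_j\in[1,C]$ be its initial queue size. The states at the starts of rounds, including any pending request, form a finite Markov chain. A *stationary regime* means any stationary law of this chain. The long-run miss rate is the mean number of misses per round divided by $\mathbb E L$, both computed in the recurrent class that the chain enters.

### B. Main result

Define
$$T=\frac{\log C}{1+\mu},\qquad D=C^{\mu/(1+\mu)},\qquad\text{so that}\qquad e^{\mu T}=D=Ce^{-T}. \tag{1}$$

**Theorem 1.** *Under IRM traffic and (A1)–(A3), the following hold as $C\to\infty$.*

*i) The long-run miss probability of SIEVE, divided by that of LFU, tends to 1, uniformly over initial states.*

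*ii) In any stationary regime, $L_j/T\to1$ and $\log d_j/\log D\to1$ in probability.*

### C. Insights

This subsection is informal and is not used in the proof.

The queue holds recent misses, whose mean rate is about $\mu$. It therefore shrinks like $e^{-\mu t}$, which gives $L\approx(\log d)/\mu$. A protected object of rate $\lambda$ ends the round with bit 0 with probability about $e^{-\lambda L}$. Objects of rank close to $C$ thus give $d\approx Ce^{-L}$. These two relations yield (1).

A missed object is retained with probability of order $D/C$. As in the limit $q\to0$ of [1], rare admissions and a long characteristic time make the cache very selective.

The difficulty is that this equilibrium need not be stable. Suppose that one round is too short by $s$. The next queue is inflated by up to $e^{s}$, so the next round is too long by $s/\mu$. This depletes the following queue and causes another short round. A round of bounded length would flush a fixed fraction of the cache.

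The oscillation is damped by a small stock of *unpopular* cached objects. If their rate is $\beta$, they limit the depletion to a factor $e^{-\beta s/\mu}$, so the new deficit is at most $\beta s/\mu^2$. Assumption (A3) makes this smaller than $s$.

**Remark.** The limit should be expected to set in slowly. For $\alpha=0.8$ and $M/C=100$ we have $\mu\approx0.21$, so $D$ is only about $C^{0.17}$.

## IV. Analysis of a single round

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on parameters declared fixed, but not on $C$ or on the state. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(C^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We often use the following Chernoff bound. For fixed $\varepsilon>0$, a Poisson variable or a sum of independent indicators with mean $m$ is w.o.p. within $\varepsilon m+\log^2C$ of $m$. An object is *fast* if $\lambda_i>\log^2C$.

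We start from three observations.

**(F1) Bits at the end of a round.** Once the hand has passed an object, further requests for it affect only its bit until the round ends. Let $\mathcal H_j$ be the history up to the end of round $j$, omitting these requests in round $j$. Given $\mathcal H_j$, the final bits are independent, and an object passed at time $s$ has bit 0 with probability $e^{-\lambda_i(L_j-s)}$.

For fixed $a>1$, at least $cC$ of the passed objects have rate at most $a$. Hence
$$\mathbb E[d_{j+1}\mid\mathcal H_j]\ge cCe^{-aL_j},\qquad d_{j+1}\ge cCe^{-aL_j}-\log^2C\quad\text{w.o.p.} \tag{2}$$

**(F2) Settled objects.** Fix a constant $t_1\ge1+2C/\Lambda$. An object is *settled* in a round if the hand passes and retains it by time $t_1$. W.o.p., either the round is over by $t_1$ or at least $C$ misses occur in $[1,t_1]$. So w.o.p. every object that is cached at some time $t\le1$, and is protected during that stay in the cache, is settled.

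**(F3) Close requests.** Suppose that an exposed object is requested at times $s<s'$, that $u(s')\ge2$, and that fewer than $u(s')$ other exposed objects are requested in between. Then the object is protected at $s'$. Indeed, its eviction would require $u-1$ other objects to be inserted behind it, followed by a miss on yet another one.

The next three lemmas are proved in Appendix A. They hold from any state that meets their hypotheses.

**Lemma 1 (long queues).** *For fixed $\eta>0$ there are constants $\delta\in(0,1]$ and $K$ such that, starting with $u\ge\eta C$, w.o.p.:*

*a) $u(\delta)\ge\eta C/2$, and every object requested twice in $[0,\delta]$ is protected at time $\delta$;*

*b) $u$ falls below $\eta C$ by time $K$.*

To measure the progress of an object towards promotion, put
$$R=\sum_{i\in O}\lambda_i\ \ (\ge\Lambda),\qquad \theta=\frac1{1+2u/\Lambda},\qquad w_i=\theta\min\Big\{\frac{\lambda_i}R,\frac1\Lambda\Big\}.$$
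Note that $\theta\ge c$. Let $Z_i=1$ if $i$ is protected, $Z_i=kw_i$ if $i$ is in position $k$ from the front of $Q$, and $Z_i=0$ otherwise. The object requested at the last miss of a round is regarded as entering $Q$ in the next round.

**Lemma 2 (rounds are not too long).**

*a) During a round, $Z_i(t)-\int_0^t\lambda_iw_iu\,\mathbb I\{i\in O,\ u\ge2\}\,ds$ is a submartingale.*

*b) Fix $0<\nu<\nu'$. If the initial state guarantees $1-(1-\mu_C)\Lambda/R\ge\nu'$ throughout the round, then*
$$\mathbb P(L>t)\le Kd\,e^{-\nu t}+\mathrm{negl}\qquad\text{for all }t. \tag{3}$$
*In particular, (3) holds from every state for every fixed $\nu<\mu$.*

*c) The expected number of misses in a round is at most $KC\log C$.*

**Lemma 3 (rounds are not too short).** *Fix $\nu,\varepsilon>0$. Suppose that $u=u_0$, no fast object is exposed, and $\sum_{i\in O}\lambda_i^2\le\nu\Lambda$. Then w.o.p. the round lasts for a further time of at least $(\log u_0)/\nu-\varepsilon\log C$.*

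## V. Analysis of the steady state

From now on we work in a stationary regime, and write $z=\mathbb E\,d_j$. This is the mean turnover of protected objects per round, up to an error of one. The main task is to bound $z$ from above.

### A. Popular objects

Round $j$ is *regular* if $L_{j-1}>t_1+1$. By (2), w.o.p. an irregular round starts with $d_j\ge cC$, so that Lemma 1 applies to it.

Object $i$ *lapses* in round $j$ if it is settled in round $j-1$ and one of the following occurs:

* it is not settled in round $j$;
* round $j$ is regular and $i$ is exposed at its start.

Let $O_j$ be the exposed set at the start of round $j$. For $a>0$ define
$$J(a)=\sum_{\lambda_i>a}\lambda_i^2\,\mathbb P(i\text{ lapses in round }j),\qquad G_j(a)=\sum_{i\in O_j,\ \lambda_i>a}\lambda_i^2 .$$
If round $j$ is regular, let $Y_j(a)$ be the part of $G_j(a)$ due to objects that are settled in round $j$ or in round $j+1$. Otherwise let $Y_j(a)=0$.

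**Lemma 4.** *There is a constant $\gamma>0$ such that, for fixed $a>0$ and every $i$ with $\lambda_i\ge a$,*
$$\mathbb P(i\text{ lapses in round }j+1\mid\mathcal H_j)\le Ke^{-\gamma\lambda_i}e^{-aL_j}+\mathrm{negl}. \tag{4}$$
*Moreover:*

*a) $J(a)\le KC\,\mathbb E e^{-aL}+1$;*

*b) $J(a)\le Ke^{-\gamma a/2}z+1$ for $a\ge2$, with $K$ independent of $a$;*

*c) $\mathbb E\,Y_j(a)\le3J(a)$;*

*d) w.o.p., if a round is regular, no fast object is exposed at its start.*

When many popular objects are exposed, they take a fixed share of the turnover. Let $B_j(a,\eta)$ be the event that round $j$ is regular and $G_j(a)>\eta C$.

**Lemma 5.** *For fixed $a,\eta>0$,*
$$\mathbb E[d_j;B_j(a,\eta)]\le K(J(a)+1), \tag{5}$$
$$\mathbb E[d_{j+1};B_j(a,\eta)]\le K(J(a)+1)+C\,\mathbb P(L\le t_1+1). \tag{6}$$

Both lemmas are proved in Appendix B.

### B. Unpopular objects

The next lemma expresses the damping described in Sec. III-C. It is proved in Appendix C.

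**Lemma 6.** *Fix $\beta\in(\varphi(b),\mu^2)$ and put $g=\beta/\mu^2<1$. For every fixed $\varepsilon>0$, w.o.p.*
$$d_{j+1}\ge C^{-\varepsilon}D\,e^{-\beta(L_j-T)} . \tag{7}$$
*Consequently,*
$$C\,\mathbb E\big[d^{-1/\mu}\big]\le C^{o(1)}D^{1-g}z^{g}. \tag{8}$$

In Appendix D we combine these estimates into the required bound.

**Proposition 2.** *Under (A1)–(A3), $z\le C^{o(1)}D$.*

### C. Proof of Theorem 1

We begin with ii). Fix $\varepsilon>0$. By (3) with $\nu$ close to $\mu$, and by Proposition 2,
$$\mathbb P(L>T+\varepsilon\log C)\le Kz\,e^{-\nu(T+\varepsilon\log C)}+\mathrm{negl}\to0 .$$
By (2) we have $z\ge cC\,\mathbb Ee^{-aL}$. Taking $a>1$ close to 1 gives
$$\mathbb P(L\le T-\varepsilon\log C)\le K(z/C)\,e^{a(T-\varepsilon\log C)}\to0. \tag{9}$$
Markov's inequality gives $\mathbb P(d>DC^\varepsilon)\to0$. Finally, by (3),
$$\mathbb P(d<DC^{-\varepsilon})\le\mathbb P(L\le T-\varepsilon'\log C)+KDC^{-\varepsilon}e^{-\nu(T-\varepsilon'\log C)}+\mathrm{negl}.$$
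This tends to zero when $\varepsilon'$ and $\mu-\nu$ are small, which proves ii).

For i), fix $\eta>0$, and let $A$ be the event that a round starts with $R>(1+2\eta)\Lambda$. We show that such a round would be too short.

Take $\varepsilon$ small. With probability tending to one, the round is regular, no fast object is exposed, and $d\le DC^\varepsilon$. In such a round, promotions reduce $R$ by at most $d\log^2C=o(\Lambda)$. If $A$ also occurs, then throughout the round
$$1-(1-\mu_C)\Lambda/R\ge1-\frac{1-\mu_C}{1+\eta}.$$
The limit of the right side exceeds $\mu$. So (3) holds with some $\nu>\mu$ that does not depend on $\varepsilon$. Together with (9), this gives
$$\mathbb P(A)\le o(1)+KDC^{\varepsilon}e^{-\nu(T-\varepsilon\log C)},$$
which tends to zero for small $\varepsilon$.

The miss intensity never exceeds the initial value of $R$. By Lemma 2c, the mean number of misses per round is therefore at most
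$$(1+2\eta)\Lambda\,\mathbb EL+KC\log C\cdot\mathbb P(A).$$
We have $\Lambda\ge cC$ and, by ii), $\mathbb EL\ge c\log C$. Hence the long-run miss rate lies between $\Lambda$ and $(1+2\eta+o(1))\Lambda$. Both $\eta$ and the sequence of stationary regimes were arbitrary, so i) follows. ∎

## VI. Related work

The characteristic-time approximation for LRU goes back to Fagin [4] and Che, Tung and Wang [5]. Jiang, Nain and Towsley [6] prove it for a broad class of independent stationary request processes. Under IRM, large-cache limits are given by Jelenković [2] for LRU, and by Tsukada, Hirade and Miyoshi [7] for FIFO and RANDOM. For Zipf laws these policies stay a constant factor away from LFU.

We take from [1] the idea that rare admissions lengthen the characteristic time and drive a cache towards LFU. Persistent-access caching [8] also approaches the optimum, through an admission filter with adjustable parameters. The transposition rule needs no parameter and has asymptotic optimality properties of its own [9], but it reorders the list on hits.

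SIEVE was introduced by Zhang et al. [3]. They report its good performance on traces and on synthetic power-law workloads, and explain informally how the hand separates popular from unpopular objects.

The closest analytical work is by Wang, Desnoyers and Van Houdt. In [10] they obtain a mean-field fixed point for a version of SIEVE/CLOCK in which random probing replaces the hand. In [11] they develop a TTL approximation for CLOCK and validate it by simulation. The logarithmic time scale of Theorem 1 arises because the hand chases the insertion point through a shrinking queue. Neither random probing nor CLOCK has this feature.

Our rounds resemble the phases of marking algorithms [12], with the difference that a newly inserted object is left unmarked. The probabilistic tools used here are standard.

## VII. Conclusions

Under IRM traffic and (A1)–(A3), SIEVE attains the optimal miss probability asymptotically. In these regimes, neither a parameter nor a cache of identifiers is needed to reach the limit that q-LRU and k-LRU approach by design.

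We have not shown that (A3), or the exponent $2/3$, is necessary. The rate of convergence in $C$, the time needed to reach the steady state, and the effect of temporal locality also remain open.

## Appendix A. Proofs of Lemmas 1–3

**Lemma 1.** We may assume $\eta\le1$. Put $x=\eta/8$. The number of distinct objects requested in $[0,\delta]$ has mean at most
$$\lceil xC\rceil+\delta\,(C\lambda_{\lceil xC\rceil}+\Lambda),$$
which is below $\eta C/4$ for a small fixed $\delta$. W.o.p. that number is at most $\eta C/3$. Each promotion needs a request, so $u(\delta)\ge2\eta C/3$. Part a) now follows from (F3).

Apply a) to consecutive intervals of length $\delta$, for as long as $u\ge\eta C$. The first $\lceil bC\rceil$ objects have rates bounded away from zero. After a bounded number of intervals, w.o.p. more than $C$ of them have been requested twice within one interval. They cannot all be protected, which proves b). ∎

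**Lemma 2.** The weights $w_i$ never decrease during a round. If $i$ is not cached and $u\ge2$, then $Z_i$ jumps to $w_iu$ at rate $\lambda_i$.

If $i\in Q$, its own request raises $Z_i$ by at least $1-\theta u/\Lambda$. Any other request for an exposed object lowers $Z_i$ by at most $w_i$, and such requests have total rate at most $R$. Since $Rw_i\le\theta\lambda_i$, the drift of $Z_i$ is at least
$$\lambda_i(1-\theta u/\Lambda-\theta)=\lambda_i\theta u/\Lambda\ge\lambda_iw_iu .$$
This proves a).

Let $\Phi=C-\sum_iZ_i$, stopped when $u\le1$. Since $w_iu\le1/2$, we have $u/2\le\Phi\le u$. While $u\ge2$, the drift of $\Phi$ is at most $-\theta S\Phi$, where
$$S=\sum_{i\in O}\lambda_i\min\{\lambda_i/R,\,1/\Lambda\}.$$
Because $R\ge\Lambda$,
$$S\ge\frac1R\sum_{i\in O}\lambda_i\min\{\lambda_i,1\}\ge1-\frac1R\sum_{i>C}\lambda_i(1-\lambda_i)=1-(1-\mu_C)\frac\Lambda R\ge\mu_C. \tag{10}$$

For b), choose $\eta$ such that $\theta\nu'\ge\nu$ whenever $u\le\eta C$. Let $\sigma$ be the first time at which $u\le\eta C$. By Lemma 1, w.o.p. $\sigma\le K$. After $\sigma$, the process $e^{\nu(t-\sigma)}\Phi$, stopped when $u\le1$, is a supermartingale. Since $\Phi\ge1$ while $u\ge2$, the probability that $u\ge2$ at time $\sigma+t$ is at most $de^{-\nu t}$. The last two misses take less than one time unit w.o.p. This gives (3).

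For c), we claim that $S\ge cR/C$. If $R\le2\Lambda$, this follows from (10). Otherwise the exposed objects of rank at most $C$ have total rate at least $R/2$. Those among them with $\lambda_i\ge R/(4C)$ have total rate at least $R/4$, and the claim follows.

By concavity, $\log\Phi$ therefore has drift at most $-cR/C$ while $u\ge2$. It stays in $[-\log2,\log C]$, so $\mathbb E\int R\,dt\le KC\log C$ over this period. The miss intensity is at most $R$, and at most two further misses occur. ∎

**Lemma 3.** The hypotheses on $O$ persist, because $O$ shrinks. Fix small $h,\xi>0$. Consider an interval of length $h$ that starts with $u=v\in[C^\xi,C^{1-\xi}]$, and put $\Delta=(1+\xi)v/\Lambda$.

Misses dominate a Poisson process of rate $\Lambda$. So w.o.p. every subinterval of length $\Delta$ contains at least $v$ misses, and no object stays in $Q$ for longer than $\Delta$.

An object promoted during the interval must then be of one of two kinds. Either it was initially in $Q$ and is requested within time $\Delta$, or it was initially exposed and receives two requests at most $\Delta$ apart. The number of such objects is a sum of independent indicators, with mean at most
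$$v\Delta\log^2C+h\Delta\nu\Lambda=\big(o(1)+(1+\xi)\nu h\big)v .$$
Hence w.o.p. the interval ends with $u\ge(1-(1+2\xi)\nu h)\,v$.

Start when $u=\min\{u_0,\lfloor C^{1-\xi}\rfloor\}$, and iterate this bound $O(\log C)$ times, while $u\ge C^\xi$. Taking $h$ and $\xi$ small in terms of $\nu$ and $\varepsilon$ gives the claim. ∎

## Appendix B. Proofs of Lemmas 4 and 5

**Lemma 4.** Suppose first that $L_j>t_1+1$. By (F2), up to a negligible event, a lapse requires the bit of $i$ to be 0 at the end of round $j$. By (F1), for a settled object this has probability at most
$$e^{-\lambda_i(L_j-t_1)}\le e^{-\lambda_i}e^{-a(L_j-t_1-1)}.$$
Suppose next that $L_j\le t_1+1$. Then w.o.p. Lemma 1 applies to round $j+1$, with a fixed $\delta$. Object $i$ fails to be settled in that round with probability at most
$$(1+\delta\lambda_i)e^{-\delta\lambda_i}+\mathrm{negl}\le2e^{-\delta\lambda_i/2}+\mathrm{negl}.$$
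Thus (4) holds with $\gamma=\delta/2$.

Only $O(C)$ objects have rate above $a$, and all rates are polynomially bounded. Summing (4) therefore gives a). For b), use (4) with 2 in place of $a$, sum over $\lambda_i>a$, and note that $C\,\mathbb Ee^{-2L}\le Kz$ by (2).

Say that $i$ is *gained* in round $j$ if it is settled in round $j$ but not in round $j-1$. By stationarity, this is exactly as likely as the reverse change, and so at most as likely as a lapse. An object counted in $Y_j(a)$ lapses in round $j$, or is gained in round $j$, or is gained in round $j+1$. This proves c).

For d), let $i$ be fast. By (4), its lapses and gains have negligible probability. Consider any state at the start of a round.

* If $d\ge2$, then with probability at least $C^{-K}$ the next two requests are both for $i$ and arrive before time 1. In that case $i$ is protected by time 1, and hence settled outside a negligible event.
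* If $d=1$, then w.o.p. $L\le1$, and by (2) the next round has $d\ge2$.

So $i$ is settled within two rounds with probability at least $C^{-K}$. It follows that
$$\mathbb P(i\text{ is not settled in round }j-1)\le2C^K\,\mathbb P(i\text{ is gained in round }j),$$
which is negligible. If $i$ is settled in round $j-1$ and exposed at the start of a regular round $j$, then it lapses. A union bound over the fast objects proves d). ∎

**Lemma 5.** Condition on a start of round $j$ in $B_j(a,\eta)$ with $d=d_j\ge2$. Let $G(t)$ be the sum of $\lambda_i^2$ over the objects with $\lambda_i>a$ that are exposed at time $t$. Let $\zeta$ be the first time at which $t=1$, or $u\le d/2$, or $G\le\eta C/2$.

Before $\zeta$ we have $R\le\Lambda+aC+G/a\le KG$. Therefore
$$\sum_{i\in O,\ \lambda_i>a}\lambda_i^2\cdot\lambda_iw_iu\ \ge\ c\,uG/R\ \ge\ cd .$$
For each $i\in O_j$ with $\lambda_i>a$, stop the submartingale of Lemma 2a at the first time, from $\zeta$ on, at which $i\notin Q$. At that time $Z_i$ is the indicator that $i$ is protected. If it is protected, then w.o.p. it is settled, by (F2). Writing $Y=Y_j(a)$, we obtain
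$$\mathbb EY\ge cd\,\mathbb E\zeta-\mathrm{negl}. \tag{11}$$

Let $X$ count the promotions of objects of rate at most $a$ up to time $\zeta$. These occur with intensity at most $ad$, so $\mathbb EX\le ad\,\mathbb E\zeta$. Each of the three ways in which $\zeta$ can occur gives, w.o.p.,
$$d/2\le d\zeta+X+Y/a^2+Y/\eta .$$
With (11), this yields $d\le K\,\mathbb EY+\mathrm{negl}$. Now average over the starting state and use Lemma 4c. Rounds with $d=1$ contribute at most 1, and (5) follows.

For (6), split $B_j(a,\eta)$ into three cases.

* If round $j+1$ is irregular, the contribution is at most $C\,\mathbb P(L\le t_1+1)$.
* If $B_{j+1}(a,\eta/2)$ occurs, we use (5).
* Otherwise $G_{j+1}(a)\le\eta C/2$. Objects protected at the start of round $j+1$ are w.o.p. settled in it, so w.o.p. $Y_j(a)\ge\eta C/2\ge\eta d_{j+1}/2$. We then use Lemma 4c. ∎

## Appendix C. Proof of Lemma 6

It suffices to prove (7) with $6\varepsilon$ in place of $\varepsilon$, for all sufficiently small $\varepsilon$. Let $I$ be the set of objects with rates in $[\beta-\varepsilon,\beta]$. By (A1), $|I|\ge cC$. Put
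$$D_0=DC^{-\varepsilon},\qquad y=\lceil De^{\beta T}C^{-5\varepsilon}\rceil=o(C).$$
Let $m_j$ be the minimum of $y$ and the number of objects of $I$ settled in round $j$. We show that w.o.p. $m_j\ge y/2$.

*Losses.* Track the $m_j$ settled objects of $I$ with the smallest indices. Let $V_j$ be the number of them that end round $j$ with bit 0. By (F1) and (2), w.o.p.
$$V_j\le Kye^{-(\beta-\varepsilon)L_j}+\log^2C,\qquad d_{j+1}\ge cCe^{-(1+\varepsilon)L_j}-\log^2C .$$
Note that $e^{\varepsilon T}=o(C^\varepsilon)$. If $L_j\ge T$, the first bound gives $V_j\le C^{-3\varepsilon}D_0$. If $L_j=T-s$ with $s>0$, the two bounds give $V_j\le C^{-3\varepsilon}D_0e^s$ and $d_{j+1}\ge D_0e^s$. So w.o.p.
$$V_j\le C^{-3\varepsilon}\max\{D_0,d_{j+1}\},\qquad\text{and}\qquad L_j<T\ \Longrightarrow\ d_{j+1}\ge D_0. \tag{12}$$

*Gains.* Suppose that $d=d_{j+1}\ge D_0$. If at least half of $I$ is protected at the start of round $j+1$, then w.o.p. $m_{j+1}=y$. Otherwise we claim that w.o.p. at least $C^{-\varepsilon}d$ exposed objects of $I$ are promoted by time 1.

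In an irregular round, Lemma 1 gives $cC$ such promotions. In a regular round, we may assume by Lemma 4d that no fast object is exposed. Put $h=\log^{-3}C$ and $\Delta=d/(C\log^4C)$. Promotions have intensity at most $d\log^2C$, so w.o.p. $u(h)\ge d/2$.

Take $\lfloor h/\Delta\rfloor$ disjoint intervals of length $\Delta$ in $[0,h]$. Since $R\le KC\log^2C$, w.o.p. each contains fewer than $d/2$ requests for exposed objects. Each initially exposed object of $I$ is requested twice within one of these intervals with probability at least $ch\Delta$, independently of the others. By (F3), w.o.p. this produces at least $cd/\log^7C$ promotions, which proves the claim.

*Balance.* By (F2), w.o.p. these promoted objects are settled in round $j+1$, and so are the $m_j-V_j$ tracked objects with bit 1. The two groups are disjoint. Using (12), w.o.p.
$$m_{j+1}\ge\begin{cases}m_j-C^{-3\varepsilon}D_0,&d_{j+1}<D_0,\\[2pt] \min\{y,\ m_j+C^{-2\varepsilon}D_0\},&d_{j+1}\ge D_0.\end{cases} \tag{13}$$

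From any state with $d_j<D_0$, inequality (3) with $\nu$ close to $\mu$ gives $\mathbb P(L_j\ge T)=o(1)$. By (12), the next queue then has size at least $D_0$ with probability at least $1/2$. Hence w.o.p. a block of $n=\lceil\log^2C\rceil$ consecutive rounds contains one with $d\ge D_0$.

By a union bound, we may apply this statement and (13) throughout the $C^2$ rounds preceding round $j$. One upward step in (13) exceeds $n$ downward steps by more than 1. So the sequence reaches $y$, and afterwards it returns to $y$ at every upward step. For $\varepsilon<\beta/2$ this gives, w.o.p.,
$$m_j\ge y-nC^{-3\varepsilon}D_0\ge y/2 .$$
By (F1), w.o.p. $d_{j+1}\ge\frac14ye^{-\beta L_j}-\log^2C$. Since also $d_{j+1}\ge1$, we get $d_{j+1}\ge ye^{-\beta L_j}/(8\log^2C)$. This proves (7).

For (8), put $r=\beta/\mu<\mu$. By (7), w.o.p.
$$Cd_{j+1}^{-1/\mu}\le\min\big\{C,\ C^{\varepsilon/\mu}D^{1-g}e^{rL_j}\big\}.$$
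For $\nu\in(r,\mu)$, inequality (3) gives $\mathbb P(L>t)\le Kze^{-\nu t}+\mathrm{negl}$. Integrating this tail yields
$$C\,\mathbb E[d^{-1/\mu}]\le KC^{\varepsilon/\mu}D^{1-g}z^{r/\nu}+\mathrm{negl}.$$
Since $1\le z\le C$, letting $\varepsilon\downarrow0$ and $\nu\uparrow\mu$ proves (8). ∎

## Appendix D. Proof of Proposition 2

Suppose that $z\ge C^{\kappa_0}D$ along a subsequence, for some $\kappa_0>0$. By (8), there is $\kappa>0$ such that, along this subsequence,
$$C\,\mathbb E[d^{-1/\mu}]\le C^{-2\kappa}z . \tag{14}$$
We derive the contradiction $z=o(z)$.

**Step 1: rounds of bounded length.** We show that
$$C\,\mathbb P(L\le\ell)=o(z)\qquad\text{for every fixed }\ell. \tag{15}$$
Fix a large $a$. Round $j$ falls into one of four cases.

1. *We have $d_j<C^{\mu\kappa}$.* By (14) and Markov's inequality, this has probability at most $C^{-\kappa}z/C$.

2. *The round is irregular.* By Lemma 1, w.o.p. $u(\delta)\ge cC$, and each object exposed at time $\delta$ was requested at most once in $[0,\delta]$. Object $i$ has this last property with probability at most $2e^{-\delta\lambda_i/2}$, independently of the others. So w.o.p. no fast object has it. By Bernstein's inequality, with summands at most $\log^4C$, w.o.p. $\sum_{i\in O}\lambda_i^2\le KC$ at time $\delta$. Lemma 3 then gives $L_j>\ell$ w.o.p.

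3. *The round is regular, $d_j\ge C^{\mu\kappa}$ and $G_j(a)\le C$.* Then $\sum_{i\in O_j}\lambda_i^2\le(1+a^2)C+\Lambda$. Lemmas 4d and 3 give $L_j>\ell$ w.o.p.

4. *The round is regular and $G_j(a)>C$.* If $L_j\le\ell$, then by (2) Lemma 1 applies w.o.p. to the next round, with a $\delta$ that depends only on $\ell$. For $a$ large enough, every object of rate above $a$ is settled in that round with conditional probability at least $1/2$. By Lemma 4,
$$\tfrac C2\,\mathbb P(\text{case 4},\ L_j\le\ell)\le\mathbb EY_j(a)\le Ke^{-\gamma a/2}z+3 .$$

Letting $C\to\infty$ and then $a\to\infty$ proves (15).

**Step 2: rounds with many popular objects exposed.** Fix $\varepsilon>0$ and write $B_j=B_j(1+\varepsilon,\varepsilon)$. Apply Lemma 4a, and then (2) with $a=1+\varepsilon/2$. This gives
$$J(1+\varepsilon)\le KC\,\mathbb P(L\le\ell)+Ke^{-\varepsilon\ell/2}z+1,$$
with $K$ independent of $\ell$. By (15), $J(1+\varepsilon)=o(z)$. Inequality (6) now gives
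$$\mathbb E[d_{j+1};B_j]=o(z). \tag{16}$$

**Step 3: the remaining rounds.** Suppose that round $j$ is regular and $B_j$ does not occur. Then
$$\sum_{i\in O_j}\lambda_i^2\le\mu_C\Lambda+(1+\varepsilon)^2\,\#\{i\le C:\lambda_i\le1+\varepsilon\}+\varepsilon C .$$
By (A1), for large $C$ this is at most $\nu\Lambda$, with a constant $\nu$ that tends to $\mu$ as $\varepsilon\to0$. By Lemmas 4d and 3, w.o.p. $L_j\ge(\log d_j)/\nu-\varepsilon\log C$.

Now fix $\varepsilon$ small and $a\in(\varphi(b),1)$ close to 1. Since $d_j\le C$, such a round satisfies, w.o.p.,
$$e^{-aL_j}\le C^{\kappa}d_j^{-1/\mu}. \tag{17}$$

**Step 4: conclusion.** Because $a<1$, at least $(1+c)C$ objects have rate above $a$. At least $cC$ of them are therefore always exposed. So for small $\eta$, every regular round satisfies $B_j(a,\eta)$. By (5) and (15),
$$z\le KJ(a)+o(z). \tag{18}$$

We bound $J(a)$ by splitting the lapses in round $j+1$ according to $\mathcal H_j$.

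* *Round $j$ is irregular, or $L_j\le t_1+1$.* By (4) and (15), the contribution is at most $KC\,\mathbb P(L\le t_1+1)+\mathrm{negl}=o(z)$.

* *Round $j$ is regular and $B_j$ does not occur.* By (4), (17) and (14), the contribution is at most $KC^{1+\kappa}\,\mathbb E[d^{-1/\mu}]+\mathrm{negl}=o(z)$.

* *$B_j$ occurs and $L_j>t_1+1$.* W.o.p. every lapsing object belongs to the initial queue of round $j+1$. Given $\mathcal H_j$, the objects of rate at most 2 therefore contribute at most $4\,\mathbb E[d_{j+1}\mid\mathcal H_j]$. By (4) and (2), the others contribute at most $KCe^{-2L_j}\le K\,\mathbb E[d_{j+1}\mid\mathcal H_j]$. Both bounds hold up to negligible terms. By (16), the total is $o(z)$.

Thus $J(a)=o(z)$, which contradicts (18). ∎
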